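# Structure learning of noisy-OR Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational complexity of recovering the directed acyclic graph of a fully observed noisy-OR network from i.i.d. samples, with no ordering of the variables given. For $p$ nodes and in-degree $d$, searching over parent sets takes time $p^{\Theta(d)}$. To our knowledge, all faster methods with guarantees need further assumptions on the graph or the distribution. We give an algorithm that, for fixed $d$ and parameters in a fixed range, uses $O(\log p)$ samples and $O(p^2\log p)$ time. It finds the Markov equivalence class, as well as the exact parents of every node whose parents do not form a clique. Out-degree and depth are unrestricted, and no faithfulness or incoherence condition is assumed.

In general the cost is polynomial in $d$, the inverse of the smallest edge weight, and $1/\gamma$, where $\gamma$ is the smallest probability of a local pattern with at most three ones. This gives polynomial time at every in-degree for networks with weak edges and rare activations. We also show that $\gamma^{-\Omega(1)}\log p$ samples are necessary in the worst case.

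## 1 Introduction

Bayesian networks are a standard way to describe how observed variables cause one another. In applications the graph is rarely known and must be estimated. We consider this structure learning problem: from $n$ independent samples of a binary vector $X=(X_1,\dots,X_p)$ generated by a Bayesian network, find the directed acyclic graph (DAG) $G$ of the network. Our main concern is how the computation must grow with $p$ when each node has at most $d$ parents.

### 1.1 Learning general Bayesian networks

Two DAGs are *Markov equivalent* if they imply the same conditional independences. This happens exactly when they have the same skeleton and the same v-structures, that is, triples $u\to v\leftarrow w$ with $u,w$ nonadjacent [1]. Without parametric assumptions, samples cannot distinguish equivalent DAGs.

Finding a best network is NP-hard even with unlimited data and bounded in-degree [2]. Under a faithfulness assumption one can instead search for separating sets, using about $p^{d+2}$ conditional independence tests [3]. Mokhtarian et al. [4] need far fewer tests once the Markov boundaries are known. However, a boundary can contain almost all variables when out-degrees are large, and tests on that many discrete variables need exponentially many samples in general.

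Other efficient algorithms assume more about the distribution. Gao and Aragam [5] and Rajendran et al. [6] impose conditions on conditional entropies or scores that reveal a topological order. Barik and Honorio [7] use regularized regression under incoherence-type conditions.

Some restriction on the conditional distributions appears unavoidable. A single node can be a noisy parity of $d$ others, and finding them is hard for statistical query algorithms [8].

### 1.2 Noisy-OR networks

The noisy-OR [9] is one of the most widely used conditional distributions for binary variables. Each active parent independently tries to activate its child, and the child may also activate on its own. A *noisy-OR network* on a DAG $G$ with node set $V$, $|V|=p$, is the distribution $\mathsf P(x)=\prod_v f_v(x_v\mid x_{\mathrm{pa}(v)})$ on $\{0,1\}^V$, where

$$
f_v(0\mid x_{\mathrm{pa}(v)})=\exp\Big(-b_v-\sum_{u\in \mathrm{pa}(v)}\theta_{uv}x_u\Big). \tag{1.1}
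$$

The *leaks* $b_v$ and *weights* $\theta_{uv}$ are positive and finite. We put $\theta_{uv}=0$ for non-edges.

Much of the theory concerns two-layer networks with hidden causes [10, 11, 12], where the direction of the edges is known in advance. Hyttinen et al. [13] treat general graphs using experiments. A noisy-OR network is also the final state of an epidemic on $G$, and graphs can be learned from epidemics given infection times [14], or, for trees, given the initially infected nodes [15]. We observe neither. For our setting, Ghoshal and Honorio [16] proved sample complexity lower bounds, and Sharma et al. [17] gave a score-and-search method without a polynomial bound on its run-time. We know of no previous answer to the following question.

**Question:** Can noisy-OR networks on arbitrary DAGs of in-degree $d$ be learned from $O(\log p)$ samples, in time whose exponent in $p$ does not depend on $d$?

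We show that they can. For $S\subseteq M\subseteq V$, write $X_M=\mathbf 1_S$ for the event that the variables in $S$ equal one and the rest of $M$ equal zero. Call this event a *sparse pattern* if $|M|\le d+2$ and $|S|\le3$.

**Definition 1.1.** Let $d\ge1$ and $0<\alpha\le1$. A noisy-OR network of in-degree at most $d$ is *$(\alpha,\gamma)$-nondegenerate* if every edge has weight at least $\alpha$ and every sparse pattern has probability at least $\gamma$.

Every network is nondegenerate for some $\alpha>0$ and $0<\gamma\le1/2$. If the leaks and weights lie in a fixed compact subinterval of $(0,\infty)$, then $\gamma$ is bounded below in terms of $d$ alone.

**Theorem 1.2 (Informal).** *The graph of an $(\alpha,\gamma)$-nondegenerate network can be learned up to Markov equivalence from $\mathrm{poly}(d,1/\alpha,1/\gamma)\log p$ samples, in time $\mathrm{poly}(d,1/\alpha,1/\gamma)\,p^2\log p$. The parents of a node are found exactly unless they are pairwise adjacent.*

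Suppose all leaks and weights are at least $1/\mathrm{poly}(p)$. By Proposition 5.1, the run-time is polynomial in $p$ in each of these cases:

- leaks and weights are $O(1)$, and $d=O(\sqrt{\log p})$;
- $b_v+\sum_u\theta_{uv}=O(1)$ for all $v$, and $d=O(\log p)$;
- $d$ is arbitrary, leaks and weights are $O((\log p)/d)$, and $\sum_u\theta_{uv}\le1/2$ for all $v$.

The exception for cliques cannot be dropped (Example 4.1), and neither can a polynomial dependence on $1/\gamma$ (Theorem 5.2). The latter is a worst-case statement. We leave open whether polynomial time is possible in the second case above when $d\gg\log p$.

### 1.3 Conditioning on zeros

Observing that a child is one makes its parents negatively correlated, which can cancel the positive correlation along an edge. Observing zeros never causes such a cancellation: given that any set of other variables is zero, the log odds ratio across an edge is at least the weight of the edge. We derive this from a percolation inequality of van den Berg, Häggström and Kahn [18, 19].

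The factorization of negative findings in noisy-OR models goes back to Heckerman [20]. Bresler, Gamarnik and Shah [21] learn antiferromagnetic Ising models by keeping only the samples in which a few chosen variables vanish, and our tests use the same device. Bresler, Koehler and Moitra [22] combine such conditioning with correlation inequalities for ferromagnetic models.

Our algorithm repeatedly finds a node that looks like a sink and discards it, as in [4, 23]. There are two obstacles. First, a parent with many children can be imitated by their average, so a good regression fit need not have the right support. We repair this by rewarding a large intercept. Second, a node with many children can look exactly like a sink, and discarding a false sink can take us outside the noisy-OR family. We show that such mistakes occur only inside cliques with at most one outside parent, and we handle these cliques without using their parametric form.

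Throughout, "adjacent" and "clique" refer to the skeleton of $G$. We write $N+v$ and $N-v$ for $N\cup\{v\}$ and $N\setminus\{v\}$. Logarithms are natural, and run-times count arithmetic operations and evaluations of $\exp$ and $\log$.

## 2 Learning the parents of a sink

We begin with the case in which $v$ is known to have its noisy-OR law (1.1) conditionally on all other variables in a set $T$.

The sparse patterns on $\mathrm{pa}(v)+v$ show that $e^{-b_v}\ge\gamma$ and $e^{-\theta_{uv}}\ge\gamma$. Hence $b_v+\sum_u\theta_{uv}\le\Lambda$, where we set

$$
\Lambda=(d+1)\log\frac1\gamma,\qquad \zeta=\frac{\alpha\gamma}{10},\qquad \mu=\frac{\gamma\zeta^2}{6\Lambda},\qquad \xi=\mu\zeta,\qquad \tau=\frac{\alpha^3\gamma^4}{8}.
$$

For $v\in T\subseteq V$, let $\mathcal S_{v,T}$ be the set of functions $s(X)=a+\sum_{u\in T-v}y_uX_u$ whose coefficients $a,y_u$ are nonnegative and sum to at most $\Lambda$. Define the convex loss

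$$
L_v(s)=\mathsf E\big[e^{-s(X)}+(1-X_v)s(X)\big].
$$

This is the usual matching loss for a generalized linear model; see [24] for related regressions in undirected models. Hats denote empirical versions.

**Lemma 2.1.** *There is an absolute constant $C$ such that, if $n\ge Cd^4\alpha^{-6}\gamma^{-9}\log(p/\delta)$, then with probability at least $1-\delta$:*

*(i) every sparse pattern $E$ satisfies $|\log\widehat{\mathsf P}(E)-\log\mathsf P(E)|\le\tau/16$;*

*(ii) $|\widehat L_v(s)-L_v(s)|\le\xi/3$ for all $v$ and all $s\in\mathcal S_{v,V}$.*

The proof is in the supplementary material. In Sections 2 and 4 we assume (i) and (ii). The remaining arguments are deterministic, so samples can be reused for adaptively chosen sets.

> **Algorithm 1: Regress$(v,T)$**
>
> 1. Find $\hat s=\hat a+\sum_u\hat y_uX_u\in\mathcal S_{v,T}$ minimizing $\widehat L_v(s)-\mu a$ to within $\xi/3$.
> 2. Output $\{u:\hat y_u>\alpha/2\}$.

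**Proposition 2.2.** *Regress runs in time $O(np\,d^3\alpha^{-3}\gamma^{-5})$. If $\mathrm{pa}(v)\subseteq T$ and the law of $X_v$ given $X_{T-v}$ is $f_v$, it outputs $\mathrm{pa}(v)$.*

*Proof.* The objective is convex and $1$-smooth in the $\ell_1$ norm, on a simplex of diameter at most $2\Lambda$. The Frank–Wolfe method therefore needs $O(\Lambda^2/\xi)$ iterations [25], each of cost $O(np)$. This gives the run-time.

Let $t=b_v+\sum_u\theta_{uv}X_u$ and $\phi(h)=e^{-h}-1+h$. Since $\mathsf E[1-X_v\mid X_{T-v}]=e^{-t}$, Lemma 2.1(ii) gives

$$
0\le \mathsf E\big[e^{-t}\phi(\hat s-t)\big]=L_v(\hat s)-L_v(t)\le\mu(\hat a-b_v)+\xi .
$$

It follows that $\hat a-b_v\ge-\zeta$, and that the expectation is at most $2\mu\Lambda=\gamma\zeta^2/3$.

For $S\subseteq\mathrm{pa}(v)$ with $|S|\le1$, let $E_S$ be the event $X_{\mathrm{pa}(v)}=\mathbf 1_S$, and let $h_S=\mathsf E[\hat s-t\mid E_S]$. On $E_S$ the function $t$ is constant, and

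$$
\mathsf P(E_S)e^{-t}=\mathsf P(E_S,X_v=0)\ge\gamma .
$$

By Jensen's inequality, $\phi(h_S)\le\zeta^2/3$. As $\phi(h)\ge\min\{h^2,1\}/3$, we get $|h_S|\le\zeta$.

Let $\sigma=\sum_{w\notin\mathrm{pa}(v)}\hat y_w$. Then

$$
\zeta\ge h_\varnothing=\hat a-b_v+\sum_{w\notin\mathrm{pa}(v)}\hat y_w\,\mathsf P(X_w=1\mid E_\varnothing)\ge-\zeta+\gamma\sigma,
$$

so $\sigma\le\alpha/5$. For a parent $u$, subtracting $h_\varnothing$ from $h_{\{u\}}$ gives $|\hat y_u-\theta_{uv}|\le2\zeta+\sigma\le3\alpha/10$. The threshold $\alpha/2$ thus separates parents from nonparents. ∎

## 3 Correlations given zeros

Let $Z(U)=\mathsf P(X_U=0)$. We will use the identity

$$
\prod_{u\in W}e^{-\theta_{uv}x_u}=\sum_{R\subseteq W}\nu(R)\,\mathbb 1\{x_R=0\}, \tag{3.1}
$$

where $\nu$ is the law of a random set containing each $u\in W$ independently with probability $1-e^{-\theta_{uv}}$.

The next lemma is a case of the inequalities in [18, 19]. For acyclic graphs their inductive proof is short, so we include it.

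**Lemma 3.1.** *In every noisy-OR network, $Z(A)Z(B)\le Z(A\cup B)Z(A\cap B)$ for all $A,B\subseteq V$. In particular, $Z(A)Z(B)\le Z(A\cup B)$.*

*Proof.* We use induction on $|V|$. Let $v$ be a sink. The other variables form a noisy-OR network, so the claim holds for sets avoiding $v$. For $v\notin U$, identity (3.1) with $W=\mathrm{pa}(v)$ gives

$$
Z(U+v)=e^{-b_v}\sum_R\nu(R)Z(U\cup R).
$$

Put $A'=A-v$ and $B'=B-v$. By induction, and because $Z$ is decreasing,

$$
Z(A'\cup R)\,Z(B'\cup R')\le Z(A'\cup B'\cup R\cup R')\;Z\big((A'\cap B')\cup(R\cap R')\big). \tag{3.2}
$$

If $v\in A\setminus B$, take $R'=\varnothing$ and average over $R$. The case $v\in B\setminus A$ is symmetric.

If $v\in A\cap B$, multiply (3.2) by $\nu(R)\nu(R')=\nu(R\cup R')\nu(R\cap R')$ and apply the four functions theorem [26]. That theorem states that nonnegative set functions with $g_1(R)g_2(R')\le g_3(R\cup R')g_4(R\cap R')$ for all $R,R'$ satisfy $(\sum g_1)(\sum g_2)\le(\sum g_3)(\sum g_4)$. ∎

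For $S\subseteq N$ and distinct $v,w\notin N$, define the odds and the log odds ratio

$$
O_v(N,S)=\frac{\mathsf P(X_v=1,\,X_N=\mathbf 1_S)}{\mathsf P(X_v=0,\,X_N=\mathbf 1_S)},\qquad
J_{vw}(N,S)=\log\frac{O_v(N+w,\,S+w)}{O_v(N+w,\,S)} .
$$

The quantity $J_{vw}$ is symmetric in $v$ and $w$. We omit $S$ when it is empty.

**Lemma 3.2.** *Let $v,w\notin N$ be distinct.*

*(i) $J_{vw}(N)\ge\theta_{vw}+\theta_{wv}$.*

*(ii) $O_v(N+w)\le O_v(N)$. If $v,w$ are adjacent and $|N|\le d$, then $O_v(N+w)\le O_v(N)/(1+\alpha\gamma)$.*

*Proof.* Let $\pi_{ij}=\mathsf P(X_v=i,X_w=j,X_N=0)$, so that $e^{J_{vw}(N)}=\pi_{00}\pi_{11}/(\pi_{01}\pi_{10})$. Lemma 3.1 with $A=N+v$ and $B=N+w$ says that this ratio is at least one.

Suppose $v\to w$ is an edge, and let $\pi^-$ be the same table for the network with that edge deleted. Comparing the two networks configuration by configuration,

$$
\pi_{00}=\pi^-_{00},\qquad \pi_{01}=\pi^-_{01},\qquad \pi_{10}=e^{-\theta_{vw}}\pi^-_{10},\qquad \pi_{11}\ge\pi^-_{11}.
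$$

The ratio for $\pi^-$ is at least one, which proves (i). Part (ii) follows from (i) and the identity

$$
O_v(N)=O_v(N+w)\Big(1+\big(e^{J_{vw}(N)}-1\big)\,\mathsf P(X_w=1\mid X_{N+v}=0)\Big). \qquad ∎
$$

To deal with a few ones we use the following consequence of (1.1).

**Fact 3.3 (Clamping).** *Let $\mathsf P^S$ be the noisy-OR network obtained by deleting the nodes of $S$ and adding their outgoing weights to the leaks of their remaining children. If $x$ equals one on $S$, then $\mathsf P(x)=\mathsf P^S(x_{V\setminus S})\prod_{c\in S}f_c(1\mid x_{\mathrm{pa}(c)})$.*

## 4 Learning noisy-OR networks

### 4.1 The algorithm

One would like to identify a sink, find its parents, and recurse. The first step is impossible in general.

**Example 4.1.** Take the complete DAG on the ordered nodes $0,1,\dots,k$, with all weights $\theta$. Give nodes $1,\dots,k$ the leak $b$, and choose $b_0$ so that $e^{b_0}-1=e^{k\theta}(e^b-1)$. With $|x|$ the number of ones, multiplying the factors gives

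$$
\mathsf P(x)\propto\exp\Big(-\theta\sum_{j=1}^k(k-j)x_j\Big)\prod_{i=0}^{|x|-1}\big(e^{b+i\theta}-1\big).
$$

This expression is symmetric in $x_0$ and $x_k$. So the root and the sink cannot be told apart.

We therefore use tests that accept every true sink and whose mistakes are harmless. For distinct $u,w\in N$, let

$$
\Delta^v_{uw}(N)=t(\{u,w\})-t(\{u\})-t(\{w\})+t(\varnothing),
$$

where $t(S)=-\log\mathsf P(X_v=0\mid X_N=\mathbf 1_S)=\log(1+O_v(N,S))$.

Let $T$ be the set of nodes not yet discarded. For $v\in T$ and $N\subseteq T-v$ with $|N|\le d$, the tests on $(v,N)$ are:

- **(T1)** $\widehat J_{vu}(N-u)>\tau$ for all $u\in N$.
- **(T2)** $|\widehat J_{vw}(N,S)|\le\tau$ for all $w\in T\setminus(N+v)$ and all $S\subseteq N$ with $|S|\le1$.
- **(T3)** $|\widehat\Delta^v_{uw}(N)|\le\tau$ for all distinct $u,w\in N$.

Each of these statistics, and also $\log O_v(N)$, is a signed sum of at most eight log-probabilities of sparse patterns. By Lemma 2.1(i), each is estimated to within $\tau/2$. The tests therefore distinguish the value $0$ from values of magnitude at least $2\tau$.

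The algorithm keeps a set $Q\subseteq T$ of nodes waiting to be examined. To *discard $y$ with parents $N_y$* means to record $N_y$, delete $y$ from $T$ and $Q$, and add $N_y$ to $Q$.

> **Algorithm 2: Peel**
>
> Input: $d,\alpha,\gamma$ and $n$ samples. Output: a DAG $\widehat G$.
>
> 1. Let $T=Q=V$. While $Q\ne\varnothing$, take a node $v$ out of $Q$ and perform Steps 2–5.
> 2. Form a list consisting of Regress$(v,T)$ and the sets $N_y-v$ for all recorded $N_y$ with $v\in N_y\subseteq T$. Keep the sets $N$ of size at most $d$ for which $(v,N)$ passes (T1).
> 3. Choose a set $N$ in the list minimizing $\widehat O_v(N)$, and let $F=N+v$. If the list is empty or $(v,N)$ fails (T2), move on to the next node.
> 4. If $(v,N)$ passes (T3), discard $v$ with parents $N$ and move on to the next node.
> 5. Let $D$ be the set of $y\in F$ for which $(y,F-y)$ passes (T1) and (T2). If $|F\setminus D|\le1$, discard the nodes $y\in D$ one at a time, each with parents $(F\cap T)-y$.
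> 6. When $Q$ is empty, output the graph in which each $y$ has parent set $N_y$.

**Theorem 4.2.** *Consider an $(\alpha,\gamma)$-nondegenerate noisy-OR network on a DAG $G$ with $p$ nodes and in-degree at most $d$. Given*

$$
n=O\big(d^4\alpha^{-6}\gamma^{-9}\log(p/\delta)\big)
$$

*samples, with probability at least $1-\delta$ algorithm Peel outputs a DAG $\widehat G$ that is Markov equivalent to $G$. Every node whose parents in $G$ do not form a clique has the same parents in $\widehat G$. The run-time is $O(np^2d^4\alpha^{-3}\gamma^{-5})$.*

We prove the theorem at the end of this section, after describing the marginal distributions that the algorithm encounters.

### 4.2 Decompositions

**Definition 4.3.** A *decomposition* of $T$ is an ordered partition of $T$ into *units*, together with a factorization

$$
\mathsf P(X_T=x_T)=\prod_K\psi_K(x_K\mid x_{I(K)})
$$

into conditional distributions. The set $I(K)$ of *inputs* of $K$ is contained in the union of the earlier units. Each unit is designated as one of two kinds:

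- a *regular node*: $K=\{v\}$, $I(K)=\mathrm{pa}(v)$ and $\psi_K=f_v$;
- a *block*: $|I(K)|\le1$, and $K\cup I(K)$ is a clique and is one of the recorded sets $N_y$.

We also require that each node of $T$ whose parents do not form a clique is regular.

The *scope* of $\psi_K$ is $K\cup I(K)$. A unit is *terminal* if none of its members is an input of another unit. A topological order of $G$ gives a decomposition of $V$ into regular nodes.

In this subsection and the next we fix a decomposition of $T$, and write $\partial v$ for the set of nodes of $T$ adjacent to $v$. The odds of $X_v$ given $X_{T-v}$ are a product over the factors containing $v$. Each contributes the ratio of its values at $x_v=1$ and $x_v=0$. We will repeatedly use the following observation:

$(*)$ When a regular node $c$ is zero, its factor is a product of functions of single inputs. It contributes the constant $e^{-\theta_{vc}}$ to the odds of an input $v$.

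**Lemma 4.4.** *(i) Two nodes of $T$ are adjacent if and only if they lie in the same unit or one is an input of the other's unit.*

*(ii) Given $X_{\partial v}=0$, the variable $X_v$ is independent of the remaining variables in $T$.*

*Proof.* In (i), the "if" direction follows from the definition. Conversely, suppose $u,w$ are not related in this way. Then any factor containing both has both as inputs, so it belongs to a regular node. Set all other variables of $T$ to zero. By $(*)$, $J_{uw}(T-u-w)=0$, so $u,w$ are nonadjacent by Lemma 3.2(i).

For (ii), by (i) a factor containing $v$ has scope inside $\partial v+v$ unless it belongs to a regular child of $v$. Such a child is zero, and $(*)$ applies. ∎

### 4.3 What the tests certify

Call $v$ *closed* if every factor containing $v$ has scope inside $\partial v+v$. Members of terminal units are closed.

**Lemma 4.5.** *A pair $(v,N)$ with $|N|\le d$ passes (T1) and (T2) if and only if $N=\partial v$ and $v$ is closed.*

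*Proof.* Suppose $N=\partial v$ and $v$ is closed. Then (T1) holds by Lemma 3.2(i). Also $X_v$ is independent of the rest of $T$ given $X_N$, so the statistics in (T2) have true value zero.

Conversely, suppose both tests pass. Lemma 3.2(i) and (T2) with $S=\varnothing$ give $\partial v\subseteq N$. Lemma 4.4(ii) and (T1) then give $N=\partial v$. Put $F=N+v$ and $Y=T\setminus F$.

If $v$ is not closed, it has a regular child $c\in N$ with a parent $w\in Y$. We show that $J_{vw}(N,\{c\})\le-2\tau$, contradicting (T2).

Fix $X_N=\mathbf 1_{\{c\}}$. Every factor containing $v$, other than $f_c$, either has scope inside $F$ or is covered by $(*)$. Hence there are positive numbers $k_0,k_1$ and a positive function $g$ such that

$$
\mathsf P(X_v=i,\,X_N=\mathbf 1_{\{c\}},\,X_Y=y)=k_i\,g(y)\big(1-e^{-i\theta_{vc}}h(y)\big), \tag{4.1}
$$

where $h(y)=\exp(-b_c-\sum_{u\in Y}\theta_{uc}y_u)$.

Let $\mathsf P'=\mathsf P^{\{c\}}$ be the clamped network. Since $\mathrm{pa}(c)\subseteq T$, we may sum Fact 3.3 over the variables outside $T$. Comparing with (4.1) at $i=0$ gives

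$$
k_0\,g(y)=\mathsf P'(X_{F-c}=0,\,X_Y=y).
$$

For $j\in\{0,1\}$ define $m_j=\mathsf E'[h(X_Y)\mid X_{F-c}=0,\,X_w=j]$. Summing (4.1) over $y$ with $y_w=j$, we obtain

$$
J_{vw}(N,\{c\})=\Psi(m_1)-\Psi(m_0),\qquad \Psi(m)=\log\frac{1-e^{-\theta_{vc}}m}{1-m}. \tag{4.2}
$$

We first compare $m_1$ with $m_0$. By (3.1), $h$ is $e^{-\theta_{wc}y_w}$ times a nonnegative combination of indicators $\mathbb 1\{y_R=0\}$ with $R\subseteq Y-w$. Apply Lemma 3.1 in $\mathsf P'$ to the sets $(F-c)\cup R$ and $F-c+w$. It shows that, given $X_{F-c}=0$, the event $X_R=0$ is at least as likely when $X_w=0$ as when $X_w=1$. Therefore $m_1\le e^{-\alpha}m_0$.

Next we bound $m_0$ from below. Clamping $c$ does not change the law of its parents, so Lemma 3.1 gives

$$
m_0\ge e^{-b_c}\,\mathsf P'(X_{\mathrm{pa}(c)}=0\mid X_{F-c+w}=0)\ge e^{-b_c}\,\mathsf P'(X_{\mathrm{pa}(c)}=0)=\mathsf P(X_{\mathrm{pa}(c)+c}=0)\ge\gamma .
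$$

Finally, for $0\le m<1$,

$$
\Psi'(m)=\frac{1-e^{-\theta_{vc}}}{(1-m)(1-e^{-\theta_{vc}}m)}\ge1-e^{-\alpha}.
$$

By (4.2), $-J_{vw}(N,\{c\})\ge(1-e^{-\alpha})^2\gamma\ge\alpha^2\gamma/4\ge2\tau$. ∎

The next lemma confines false sinks to cliques.

**Lemma 4.6.** *Suppose $(v,N)$ passes (T1), (T2) and (T3). Then at least one of the following holds:*

*(a) $v$ is a terminal regular node and $N=\mathrm{pa}(v)$;*

*(b) $N+v$ is a clique and the unit of $v$ has at most one input.*

*Proof.* By Lemma 4.5, $N=\partial v$ and $v$ is closed. So $O_v(N,S)$ is the product of the contributions of the factors containing $v$.

We begin with a sufficient condition for (T3) to fail. Suppose that for some distinct $u,w\in N$ and all $S\subseteq\{u,w\}$,

$$
1+O_v(N,S)=a_0+a_1\prod_{z\in S}r_z,\qquad\text{with } a_0\ge\frac{\alpha\gamma}2,\quad a_1\ge\gamma,\quad r_u,r_w\ge e^\alpha. \tag{4.3}
$$

Since $1/(1+O_v(N,S))=\mathsf P(X_v=0\mid X_N=\mathbf 1_S)\ge\gamma$, we have

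$$
e^{\Delta^v_{uw}(N)}=1+\frac{a_0a_1(r_u-1)(r_w-1)}{(1+O_v(N,\{u\}))(1+O_v(N,\{w\}))}\ge1+\frac{\alpha^3\gamma^4}{2}.
$$

Thus $\Delta^v_{uw}(N)\ge2\tau$, and (T3) fails. So (4.3) holds for no pair.

If $v$ is a terminal regular node, then $N=\partial v=\mathrm{pa}(v)$ and (a) holds. Assume it is not.

*The unit of $v$ has at most one input.* Suppose it has two inputs $u,w$. Then $v$ is regular, and hence not terminal. For $S\subseteq\{u,w\}$, all units with input $v$ are entirely zero under $X_N=\mathbf 1_S$. Therefore

$$
O_v(N,S)=\kappa\Big(e^{b_v}\prod_{z\in S}e^{\theta_{zv}}-1\Big),
$$

where $\kappa$ is the product of the contributions of those units. A regular child $c$ contributes $e^{-\theta_{vc}}\le1/(1+\alpha\gamma)$. A block $K$ with input $v$ has no other input, and contributes

$$
\frac{\mathsf P(X_K=0\mid X_v=1)}{\mathsf P(X_K=0\mid X_v=0)}=\frac{O_v(K)}{O_v(\varnothing)}\le\frac1{1+\alpha\gamma}.
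$$

The inequality is Lemma 3.2(ii), since the members of $K$ are adjacent to $v$.

There is at least one contribution, and none depends on $S$. So (4.3) holds with $a_0=1-\kappa\ge\alpha\gamma/2$, with $a_1=\kappa e^{b_v}\ge O_v(N)\ge\gamma$, and with $r_z=e^{\theta_{zv}}$. This is a contradiction.

*The set $N$ is a clique.* Suppose $u,w\in N$ are nonadjacent. By Lemma 4.4(i), a factor containing $v,u,w$ has both $u$ and $w$ as inputs. It is therefore neither a block factor nor the factor of the unit of $v$. So it belongs to a regular child of $v$ in $N-u-w$, and by $(*)$ its contribution is constant for $S\subseteq\{u,w\}$.

Every other contribution depends on at most one of $x_u,x_w$. Hence

$$
O_v(N,S)=O_v(N)\prod_{z\in S}r_z,\qquad r_z=e^{J_{vz}(N-z)}\ge e^\alpha .
$$

This is (4.3) with $a_0=1$ and $a_1=O_v(N)\ge\gamma$, again a contradiction. So (b) holds. ∎

### 4.4 Proof of Theorem 4.2

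**Discarding preserves the decomposition.** We show by induction that $T$ has a decomposition after every iteration, and that each discarded node $y$ satisfies:

$(**)$ $N_y$ is the set of neighbors of $y$ in $T$ when $y$ is discarded. Either $N_y=\mathrm{pa}(y)$, or both $N_y$ and $\mathrm{pa}(y)$ are cliques.

Each update below alters only factors whose scope lies in $F$.

Suppose $v$ is discarded in Step 4. In case (a) of Lemma 4.6, summing over $x_v$ simply deletes the factor $f_v$.

In case (b), let $I$ be the input set of the unit of $v$. Let $K^*$ be the union of that unit with all units having $v$ as an input. By Lemma 4.4(i) and the ordering of the units, $F$ is the disjoint union of $K^*$ and $I$.

Since $v$ is closed, the product of the factors of these units depends only on $x_F$. Summing over the units in reverse order shows that it is a conditional distribution of $x_{K^*}$ given $x_I$. Merge the units and place $K^*$ at the position of the unit of $v$. Its members only move earlier, so all inputs still precede their units.

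No other factor contains $v$. Summing over $x_v$ leaves a unit $K^*-v$ with input set $I$, which we drop if it is empty. It is a valid block, because $|I|\le1$ and its scope is the recorded clique $N_v=N$. Every regular node that was merged has its parents inside the clique $F$. This gives the last requirement of Definition 4.3. It also gives $(**)$, since a node that was already in a block has a clique of parents by that same requirement.

Now suppose the set $D$ is discarded in Step 5. By Lemma 4.5, each $y\in D$ is closed and has $\partial y=F-y$. As $|F\setminus D|\le1$, the set $F$ is a clique. Consider the units whose factors contain a node of $D$. Their scopes lie in $F$, and their union is $D$ or $F$.

- If the union is $D$, the product of their factors sums to one over $x_D$, and we delete them.
- Otherwise $F=D+u$ for some $u\notin D$, and the product is a distribution of $x_F$. Summing over $x_D$ leaves a distribution of $x_u$. We make $\{u\}$ a block without inputs and put it first. Its scope is recorded, because the last node discarded from $D$ has parent set $\{u\}$.

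Again every affected regular node has its parents inside the clique $F$. So we have a decomposition, and $(**)$ holds.

**A member of a terminal unit is discarded when examined.** Let $v$ belong to a terminal unit $K$. If $v$ is regular, its law given $X_{T-v}$ is $f_v$, and Regress returns $\mathrm{pa}(v)=\partial v$ by Proposition 2.2. If $K$ is a block, then $\partial v+v=K\cup I(K)$ is a recorded set. In both cases $\partial v$ is on the list in Step 2, has size at most $d$, and passes (T1) and (T2).

Let $N'$ be any other set kept in Step 2. By (T1) and Lemma 4.4(ii), it does not strictly contain $\partial v$. So it misses some $w\in\partial v$. Lemmas 4.4(ii) and 3.2(ii) give

$$
O_v(\partial v)=O_v(N'\cup\partial v)\le O_v(N'+w)\le\frac{O_v(N')}{1+\alpha\gamma}.
$$

Since $\log(1+\alpha\gamma)\ge2\tau$, Step 3 chooses $N=\partial v$.

If $v$ is regular, all $\Delta^v_{uw}(N)$ vanish by (1.1), and Step 4 discards $v$. If $K$ is a block and Step 4 does not discard $v$, then $K\subseteq D$ by Lemma 4.5. Thus $|F\setminus D|\le|I(K)|\le1$, and Step 5 discards $v$.

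**All nodes are discarded.** We claim that between iterations every terminal unit meets $Q$. This holds initially.

If an iteration discards nothing, the examined node was not in a terminal unit, so the claim persists. If it discards something, all surviving nodes of $F$ are put into $Q$. A terminal unit disjoint from $F$ was already a terminal unit, because only factors with scope in $F$ changed. It keeps its member of $Q$. This proves the claim.

The last unit of a nonempty decomposition is terminal. So $T$ is empty when $Q$ is empty.

**The output.** Each node of $\widehat G$ is discarded before its parents, so $\widehat G$ is acyclic. By the first part of $(**)$, it has the same skeleton as $G$. By the second part, it has the same v-structures, and $N_y=\mathrm{pa}(y)$ whenever $\mathrm{pa}(y)$ is not a clique. Hence $\widehat G$ is Markov equivalent to $G$ [1].

**Complexity.** The sample size is that of Lemma 2.1. Each discarded node adds at most $d$ nodes to $Q$, so there are at most $(d+1)p$ iterations. An iteration makes one call to Regress and evaluates $O(pd^2)$ empirical pattern probabilities, each in time $O(nd)$. With Proposition 2.2 this gives the stated run-time. ∎

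## 5 The probability of sparse patterns

We first bound $\gamma$ in terms of the parameters of the network.

**Proposition 5.1.** *Suppose all leaks are at least $\beta$, where $0<\beta\le1$.*

*(i) If $b_v+\sum_u\theta_{uv}\le\lambda$ for all $v$, one can take $\gamma=(\beta/2)^3e^{-\lambda(d+2)}$.*

*(ii) If all leaks and weights are at most $\rho/d$, and $\sum_u\theta_{uv}\le1/2$ for all $v$, one can take $\gamma=(\beta/2)^3e^{-24\rho}$.*

*Proof.* We have $f_c(1\mid\cdot)\ge1-e^{-\beta}\ge\beta/2$. For a sparse pattern, Fact 3.3 and Lemma 3.1 therefore give

$$
\mathsf P(X_M=\mathbf 1_S)\ge(\beta/2)^3\prod_{v\in M\setminus S}\mathsf P^S(X_v=0).
$$

In case (i), each factor in the product is at least $e^{-\lambda}$.

In case (ii), let $t_v=b_v+\sum_u\theta_{uv}X_u$, with $X_u=1$ for $u\in S$. For $u\notin S$ we have $\mathsf P^S(X_u=1)\le\mathsf E^St_u$. Induction along a topological order shows that

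$$
\mathsf E^St_v\le\frac{4\rho}d+\frac12\cdot\frac{8\rho}d=\frac{8\rho}d .
$$

By Jensen's inequality each factor is at least $e^{-8\rho/d}$, and there are at most $d+2\le3d$ factors. ∎

We close by showing that the sample complexity in Theorem 4.2 has the right form.

**Theorem 5.2 (Sample complexity lower bound).** *Let $d\ge2$, $p\ge d+2$ and $\gamma=(2e)^{-(d+2)}$. Any algorithm that finds the skeleton of every $(1,\gamma)$-nondegenerate network of in-degree at most $d$ with probability at least $1/2$ needs*

$$
n\ge\gamma^{-1/20}\Big(\tfrac12\log(p-d)-\log2\Big).
$$

*Proof.* Take $p-1$ roots and one further node $z$, all with leak $\log2$. The roots are then independent uniform bits. In the reference network $\mathsf P_0$, the node $z$ has $d-1$ fixed parents of weight one. For each of the other $p-d$ roots $i$, let $\mathsf P_i$ have the additional edge $i\to z$ of weight one.

These networks have distinct skeletons. Given the roots, each value of $X_z$ has probability at least $e^{-d}/2$, so all the networks are $(1,\gamma)$-nondegenerate.

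Let $q\le1/2$ be the conditional probability under $\mathsf P_0$ that $X_z=0$, given the roots. Under $\mathsf P_i$ that probability lies in $[0,q]$. Bounding relative entropy by the $\chi^2$ divergence,

$$
\mathrm{KL}(\mathsf P_i\,\|\,\mathsf P_0)\le\mathsf E\,\frac{q^2}{q(1-q)}\le2\,\mathsf Eq=\Big(\frac{1+e^{-1}}2\Big)^{d-1}\le0.7^{\,d-1}\le\gamma^{1/20}.
$$

For uniformly random $i$, the mutual information between $i$ and the samples is thus at most $n\gamma^{1/20}$. By Fano's inequality, the success probability is at most $(n\gamma^{1/20}+\log2)/\log(p-d)$. ∎

## Supplementary material

### Proof of Lemma 2.1

There are at most $(2p+1)^{d+2}$ sparse patterns, each of probability at least $\gamma$. By the multiplicative Chernoff bound, the empirical probability of a given pattern has relative error above $\tau/32$ with probability at most $2\exp(-n\gamma\tau^2/3072)$. A relative error of at most $\tau/32$ changes the logarithm by at most $\tau/16$. By a union bound, (i) holds with probability at least $1-\delta/2$ once $n$ exceeds a constant times

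$$
\frac{d\log(p/\delta)}{\gamma\tau^2}=O\big(d\,\alpha^{-6}\gamma^{-9}\log(p/\delta)\big).
$$

For (ii), fix $v$. The class $\mathcal S_{v,V}$ is the convex hull of the functions $0$, $\Lambda$ and $\Lambda X_u$ for $u\ne v$. Its Rademacher complexity is therefore $O(\Lambda\sqrt{\log(2p)/n})$.

For either value of $X_v$, the map $s\mapsto e^{-s}-1+(1-X_v)s$ is $1$-Lipschitz on $[0,\infty)$ and vanishes at zero. Symmetrization, the contraction inequality [27] and the bounded differences inequality then give

$$
\sup_{s\in\mathcal S_{v,V}}\big|\widehat L_v(s)-L_v(s)\big|=O\Big(\Lambda\sqrt{\log(2p/\delta)/n}\Big)
$$

with probability at least $1-\delta/(2p)$. After a union bound over $v$, part (ii) holds with probability at least $1-\delta/2$ once $n$ exceeds a constant times $\Lambda^2\xi^{-2}\log(p/\delta)$. Since $\log^4(1/\gamma)=O(1/\gamma)$,

$$
\Lambda^2\xi^{-2}=O\big(\Lambda^4\alpha^{-6}\gamma^{-8}\big)=O\big(d^4\alpha^{-6}\gamma^{-9}\big). \qquad ∎
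$$
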